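# Sharp Smoothness Thresholds for Adaptation to the Error Law in Volatility Estimation with a Random Covariate

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood estimators of a volatility function use the error law. We determine when an estimator that does not know this law can match the minimax risk of an oracle that does. The observations are independent, with a uniform covariate, a known mean and symmetric errors ε, and log|ε| is centred with exponential tails. The log-volatility lies in a Haar–Sobolev ball of order 0 < β < 1 and the loss is integrated squared error.

One estimator matches the oracle at every such law, up to a logarithmic factor, if and only if β ≤ (√17 − 1)/8. If log|ε| has a uniformly bounded density, the threshold is √2 − 1. We also find the threshold under every intermediate $L^q$ bound. Above the threshold, every sequence of estimators loses a power of the sample size, infinitely often, at some fixed law.

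KEY WORDS: Adaptation, error distribution, minimax risk, random design, volatility

## 1 Introduction

Knowledge of the error law can improve the estimation of a volatility function. Fan and Yao (1998) smooth squared residuals and make no use of it. Avramidis (2002) fits the log-volatility by local likelihood and obtains a smaller variance for non-Gaussian errors. He proposes this known-law performance as a benchmark for procedures that have to learn the law. We ask when such a benchmark can be reached.

For smooth error densities there is a positive theory, going back to Stone (1975) and Bickel (1982). Non-parametric versions are given by Linton and Xiao (2007), Jin, Su and Xiao (2015), Avramidis (2016) and Young, Shah and Samworth (2026). There the error law affects a constant. For irregular laws it affects the rate, and much more is at stake. Jirak, Meister and Reiß (2014) adapt to one-sided errors of unknown index. Baraud, Birgé and Sart (2017) select among models for the error density, at a cost governed by their complexity. For a single location parameter, Compton and Valiant (2025) nearly attain the known-law rate for centred mixtures of symmetric log-concave densities, and show that this is impossible over all symmetric unimodal ones. Related results are in Wang and Gao (2026) and Compton and Schramm (2026).

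These positive results rest on the shape, smoothness or approximability of the density. We assume none of these, and compare an estimator directly with the known-law minimax risk. To our knowledge, no published result makes this comparison over such classes.

The answer depends on the smoothness of the volatility, through an explicit threshold. Below it, adaptation is possible at every law in the class, even though we have no formula for the rate being attained. Above it, adaptation fails by a power of the sample size. The threshold is created by unusually close pairs of covariates. Such pairs are known to help in variance estimation (Shen, Gao, Witten and Han, 2020). Here they let the oracle use details of the error law that are too numerous to be learned.

We treat independent covariates and a known mean. The autoregressive case is not covered, and our estimator is not meant to be computationally practical.

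Section 2 introduces the model and the oracle risk. Sections 3 and 4 give the results below and above the threshold, and section 5 gives examples. Conditions and proofs are in the Appendix.

## 2 The model and the oracle risk

We observe
$$Y_t=\sigma(X_t)\varepsilon_t,\qquad t=1,\dots,n,$$
where the $X_t$ are i.i.d. uniform on $[0,1]$, and the $\varepsilon_t$ are i.i.d., symmetric, non-zero and independent of the covariates. The signs carry no information, so the model is equivalent to
$$Z_t=s(X_t)+\eta_t,\qquad Z_t=\log|Y_t|,\quad s=\log\sigma,\quad \eta_t=\log|\varepsilon_t|\sim F. \tag{1}$$
Our results therefore apply equally to ordinary regression with error law $F$, which need not be symmetric.

Fix $b\ge3$. Let $\mathcal F_1$ be the set of all laws with $E\eta=0$ and $Ee^{|\eta|/b}\le2$, including discrete and singular ones. For $1<q\le\infty$, let $\mathcal F_q$ consist of those members of $\mathcal F_1$ that have a density $f$ with $\|f\|_q\le b$. Put $\vartheta=1-1/q$.

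Write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\bar g$ for the mean of $g$. Let $\Pi_j$ average over the dyadic cells of length $2^{-j}$, which we call the cells of level $j$. Define
$$\|g\|_\beta^2=\bar g^2+\sum_{j\ge0}4^{j\beta}\|(\Pi_{j+1}-\Pi_j)g\|^2,\qquad \mathcal S=\{s:\|s\|_\beta\le1\}.$$
For $\beta<1/2$, where all our thresholds lie, this norm is equivalent to the usual Sobolev norm of order $\beta$. The risk of an estimator and the oracle risk are
$$\mathcal R_n(\hat s,F)=\sup_{s\in\mathcal S}E_{s,F}\|\hat s-s\|^2,\qquad \mathcal R_n(F)=\inf_{\hat s}\mathcal R_n(\hat s,F).$$
The estimator in the infimum may depend on $F$. Local averaging gives $\mathcal R_n(F)\le Cr^2$, where
$$N=n^{2\beta/(2\beta+1)},\qquad r=N^{-1/2}.$$

Finally, set
$$\chi=\beta+\frac{\beta}{1+\vartheta\beta},$$
and let $\beta_q\in(0,1/2)$ be the root of
$$\beta(2\chi+1)=1. \tag{2}$$
The left side increases with $\beta$, so the root is unique.

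## 3 Adaptation below the threshold

**Theorem 1** *Suppose that conditions C1–C3 in the Appendix hold and that $\beta\le\beta_q$. There is an estimator $\hat s$, depending only on $(\beta,q,b)$, such that for all large $n$,*
$$\mathcal R_n(\hat s,F)\le C(\log n)^{11}\,\mathcal R_n(F)\qquad\text{for every }F\in\mathcal F_q .$$

The estimator adds random functions of the covariate to the responses, in order to erase unnecessary details of $F$. To describe this, let $P_F$ be the law of $m$ independent pairs $(X_t,\eta_t)$. Given a law $P$ of $m$ pairs and a law $\mu$ on functions, let $P*\mu$ be obtained by drawing one $g\sim\mu$ and adding $g(X_t)$ to the $t$-th response. These operations commute, and they contract the total variation distance TV. For a constant $\theta$, let $\mathcal B(\theta,\delta)=\{g:\|g-\theta\|_\beta\le\delta\}$.

**Proposition 1** *Let $\beta\le1/2$, let $n$ be large, and let $m\le n$ and $1/n\le\delta\le1$. There are a law $\nu$ on $\mathcal B(0,\delta)$ and a finite set $\mathcal N$ of laws with Lebesgue densities such that*
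$$1+\log|\mathcal N|\le(\log n)^7m^\chi/\delta,$$
*and every $F\in\mathcal F_q$ has some $Q_F\in\mathcal N$ with $\mathrm{TV}(P_F*\nu,Q_F)\le1/50$.*

This is the only place where $q$ enters the proof of Theorem 1.

## 4 Failure of adaptation above the threshold

**Theorem 2** *Suppose that conditions C1–C3 hold and that $\beta_q<\beta<1$. There is $\kappa'>0$ with the following properties.*

*(i) For all large $n$,*
$$\inf_{\hat s}\sup_{F\in\mathcal F_q}\frac{\mathcal R_n(\hat s,F)}{\mathcal R_n(F)}\ge n^{\kappa'}.$$

*(ii) For every sequence of estimators $\hat s_n$ there is one law $F\in\mathcal F_q$ such that $\mathcal R_n(\hat s_n,F)\ge n^{\kappa'}\mathcal R_n(F)$ for infinitely many $n$.*

Thus the threshold is the same whether adaptation is required uniformly or only at each fixed law.

Let $\varphi$ be the convolution of the $N(0,1)$ density with the uniform density on $[-\frac12,\frac12]$. Then $\sum_{k\in\mathbb Z}\varphi(y+k)=1$. Call a law *regular* if it is a finite mixture of densities $\varphi(z-L)f(z)$, where $L$ is an integer and $f$ is positive, $C^\infty$ and 1-periodic with $\int_0^1f=1$. Under such a component, the fractional part has density $f$.

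**Proposition 2** *Let $\beta_q<\beta<1$. There are $\kappa,c,C>0$ such that, for every regular $F_0\in\mathcal F_q$ and all $n\ge n_0(F_0)$, there is a finite family of regular laws $F_\omega\in\mathcal F_q$ with $\mathrm{TV}(F_\omega,F_0)\le1/\log n$ and*

*(a) $\mathcal R_n(F_\omega)\le Cr^2n^{-2\beta\kappa}$ for every $\omega$;*

*(b) $\max_\omega\mathcal R_n(\hat s,F_\omega)\ge cr^2/\log^2n$ for every estimator $\hat s$.*

On this family the oracle beats local averaging by a power of $n$, while no estimator gains more than a logarithmic factor across the family.

The following count explains (2); it is not part of the proof. To beat local averaging one must distinguish levels about $r$ apart on each of $K=n/N$ blocks. A block contains about $N\lambda$ pairs of covariates at distance $\lambda/n$, and these see $F$ at resolution $(\lambda/n)^\beta$. The $L^q$ bound allows a fraction $\lambda^{\vartheta\beta}$ of them to be fully informative. The finest usable resolution therefore has $N\lambda^{1+\vartheta\beta}=1$. At that resolution $F$ has $(n/\lambda)^\beta=K^{\beta(2\chi+1)}$ free parameters, and there are only about $K$ informative pairs from which to learn them.

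## 5 Examples

For $q=1$, equation (2) reads $4\beta^2+\beta=1$. For $q=\infty$ it reads $(2\beta+1)(\beta^2+2\beta-1)=0$.

| Restriction on the law of $\eta$ | $q$ | $\beta_q$ |
|---|---|---|
| centring and tails only | 1 | $(\sqrt{17}-1)/8\approx0.390$ |
| density bounded in $L^2$ | 2 | $\approx0.403$ |
| bounded density | $\infty$ | $\sqrt2-1\approx0.414$ |

Table 1: The largest smoothness that permits adaptation

**Example 1.** Take $\beta=1/3$. One estimator matches the oracle, up to logarithms, at all of $\mathcal F_1$. After rescaling, and for suitable $b$, this class contains Gaussian, Student, Cauchy, uniform and two-point errors $\varepsilon$.

**Example 2.** Take $\beta=0.4$. Adaptation is possible over $\mathcal F_2$, however oscillatory the density. Over $\mathcal F_1$ it fails by a power of $n$.

## Appendix

### Regularity conditions

**C1** The $X_t$ are i.i.d. uniform on $[0,1]$ and independent of the i.i.d. errors $\varepsilon_t$, which are symmetric and non-zero. The mean is known and has been subtracted.

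**C2** The law $F$ of $\log|\varepsilon_t|$ belongs to $\mathcal F_q$, for given $1\le q\le\infty$ and $b\ge3$.

**C3** $s\in\mathcal S$, for a given $0<\beta<1$.

**Remarks.** The normalization $E\log|\varepsilon|=0$ allows errors with infinite variance. Constants $c,C$ may depend on $(\beta,q,b)$. Projection onto $\mathcal S$ does not increase the loss, so we may assume that the loss is at most 4. Randomization can be removed by Jensen's inequality.

Divide $[0,1]$ into $K$ dyadic blocks $B$. Let $s_B$ be the restriction of $s$ to $B$, rescaled to $[0,1]$, and put $v_B=\|s_B-\bar s_B\|_\beta$. Directly from the definition,
$$\frac1K\sum_Bv_B^2\le K^{-2\beta}\|s\|_\beta^2,\qquad \|s\|_\beta^2\le K^{2\beta-1}\sum_B\|s_B\|_\beta^2. \tag{3}$$
Also $\|g-\Pi_jg\|\le2^{-j\beta}\|g\|_\beta$. A *white field* takes independent $N(0,1)$ values on the cells of one level.

### Proof of Proposition 1

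All $o(1)$ terms are uniform in $m$, $\delta$ and $F$. Put $\delta'=\delta/\log^2n$ and $u_j=\delta'2^{-j\beta}$, and let $J$ be least with $2^J\ge n^3$. Then $u_J\ge n^{-3}$. Let
$$g=\sum_{j=0}^Ju_j\xi_j,$$
with independent white fields $\xi_j$ of level $j$. By (3), $E\|g\|_\beta\le(J+1)\delta'=o(\delta)$. Let $\nu$ be the law of $g$ given $\|g\|_\beta\le\delta$. At a cost $o(1)$ in TV we work with the unconditioned law.

Let $i$ be least such that $\lambda:=m2^{-i}\le m^{-1/(1+\vartheta\beta)}/\log^3n$. Then $i\le J$ and
$$m\lambda^{1+\vartheta\beta}\le\log^{-3}n,\qquad 1/u_i\le C(\log n)^{7/2}m^\chi/\delta. \tag{4}$$
Some cell of level $i$ holds three of the $m$ points with probability at most $m\lambda^2=o(1)$. Some cell of level $J$ holds two with probability $o(1)$. Outside these events the design splits into *singles* and *pairs* at level $i$. If $q=1$, a pair occurs with probability at most $m\lambda=o(1)$, and we discard that event as well. We approximate $F$ in different ways for singles and for pairs.

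*Singles.* We use moment matching as in Ghosal and van der Vaart (2001). Let $d=4b\log n$, so that $P(|\eta|>d)\le2n^{-4}$. Condition $F$ on $[-d,d]$ and cut this interval into pieces of length at most $u_i$. On each piece, Carathéodory's theorem gives $O(\log n)$ atoms with the same mass and the same first $\lceil10\log n\rceil$ moments.

The $l$-th derivative of the normal density has $L^1$ norm at most $\sqrt{l!}$. By Taylor expansion, the replacement changes the convolution with $N(0,u_i^2)$ by at most $n^{-3}$. Round the atoms and weights to multiples of $n^{-10}$. The resulting law $G$ satisfies
$$\mathrm{TV}\big(F*N(0,u_i^2),\,G*N(0,u_i^2)\big)\le n^{-2},$$
and it has at most $\exp(C\log^3n/u_i)$ possible values.

*Pairs, for $q>1$.* We use Maurey's sampling argument (Pisier, 1981). Let $H=b\lambda^{-\beta/q}$, and let $F^\circ$ be $F$ conditioned on $\{|z|\le d,\ f(z)\le H\}$. The removed mass is
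$$\alpha\le b\lambda^{\vartheta\beta}+2n^{-4}\le\tfrac12,$$
so $F^\circ$ has density at most $2H$. Let $G_1,G_2$ be the empirical laws of two independent samples of size $k=\lceil1/u_i\rceil$ from $F^\circ$.

For $u,v\le1$, let $\gamma$ be the density of $(u\zeta_0+v\zeta_1,\ u\zeta_0+v\zeta_2)$, with independent standard normal $\zeta$'s. It is bounded by $1/(uv)$, and its marginals are bounded by $1/u$. Put
$$\psi=(F^\circ\otimes F^\circ)*\gamma,\qquad \hat\psi=(G_1\otimes G_2)*\gamma.$$
Then $\hat\psi(z)$ is a two-sample U-statistic with mean $\psi(z)$. Its kernel lies in $[0,1/(uv)]$, and the conditional means of the kernel given either argument lie in $[0,2H/u]$. Hence
$$\mathrm{Var}\,\hat\psi(z)\le\psi(z)\Big(\frac{4H}{ku}+\frac1{k^2uv}\Big).$$
Divide by $\psi$ and integrate over $[-2d,2d]^2$. The mass outside this square is negligible. Allowing also for the change from $F$ to $F^\circ$, the expected squared Hellinger distance between $\hat\psi$ and $(F\otimes F)*\gamma$ is at most
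$$C\log^2n\Big(\frac H{ku}+\frac1{k^2uv}\Big)+C\alpha+n^{-3}. \tag{5}$$

*Assembly.* Define $Q$ as follows. Draw a uniform design. Draw the errors of singles from $G$ and those of pairs from $G_1\otimes G_2$, and add $g$. On the discarded designs use independent standard normal responses. Then $Q$ has a Lebesgue density.

A single has a Gaussian variable of level $i$ that affects no other point. For a pair, let $j\le i$ be the first level at which its cell contains no third point, and let $j'>i$ be the first level that separates its two points. Its variable of level $j$ and its two variables of level $j'$ affect no other point. Condition on the design and on all the remaining Gaussian variables. The singles and pairs are then independent, and (5) applies to each pair with $u=u_j$ and $v=u_{j'}$.

For two given points, conditionally on their positions, $P(j>l)\le m2^{-l}$. Hence $E2^{j\beta}\le Cm^\beta$, which gives
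$$E\,u_j^{-1}\le Cm^\beta/\delta'\le Ck\lambda^\beta .$$
Given that the two points share a cell of level $i$, the difference $j'-i$ is geometric, so $Eu_{j'}^{-1}\le C/u_i\le Ck$. The expected number of pairs is at most $m\lambda$. The expected sum of (5) over pairs is therefore at most
$$C\log^2n\cdot m\lambda^{1+\beta}H+Cm\lambda^{1+\vartheta\beta}+o(1).$$
Since $\lambda^\beta H=b\lambda^{\vartheta\beta}$, this is $o(1)$ by (4).

Squared Hellinger distance is subadditive over products, and the singles contribute at most $mn^{-2}$ to TV. Thus some realization of $G_1,G_2$ has $\mathrm{TV}(P_F*\nu,Q)=o(1)$. Rounding their atoms to multiples of $n^{-10}$ costs a further $o(1)$, because $u_J\ge n^{-3}$. The number of possible $Q$ is at most $\exp(C\log^3n/u_i)$, and (4) completes the proof. ∎

### Proof of Theorem 1

Throughout, $\beta\le\beta_q<1/2$ and $\epsilon_m=(m/n)^\beta$. We first prove two lemmas. The first turns a small oracle risk into a property of $F$.

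**Lemma 1** *For every $F$, $\mathcal R_n(F)\ge cn^{-2\beta}$. Moreover, there is $c_1>0$ with the following property. Suppose that $m\le n$, $\mathcal R_n(F)<c_1\epsilon_m^2$ and $\delta\ge\epsilon_m$. If $\mu_0,\mu_1$ are carried by $\mathcal B(\theta_0,3\delta)$ and $\mathcal B(\theta_1,3\delta)$, and $10\delta\le|\theta_1-\theta_0|\le1/2$, then*
$$\mathrm{TV}(P_F*\mu_0,P_F*\mu_1)>1/2.$$

**Proof.** Take a power of two $K\in[2n,4n)$, and let $s$ equal $0$ or $K^{-\beta}$ at random, independently on the $K$ blocks. Each block is empty with probability at least $1/2$. This gives the first claim.

For the second, suppose that the distance is at most $1/2$. By translation take $\theta_0=0$, and put $\Delta=|\theta_1|$. Take a power of two $K\in[2n/m,4n/m)$, and let
$$K'=\lfloor K^{1-2\beta}/(4\Delta^2)\rfloor\in[1,K].$$
On each of $K'$ blocks toss a fair coin and draw $s_B$ from $\mu_0$ or $\mu_1$ accordingly. Put $s=0$ elsewhere. Since $\|s_B\|_\beta\le2\Delta$, (3) gives $s\in\mathcal S$.

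A block holds at most $m$ points with probability at least $1/2$. So any guess of its coin is wrong with probability at least $1/8$. The block means under the two outcomes differ by at least $0.4\Delta$. Guessing from the block mean of $\hat s$ shows that the Bayes risk is at least $cK'\Delta^2/K\ge c_1\epsilon_m^2$, a contradiction. ∎

Fix $m$ and $\delta$, and take $\nu$ and $\mathcal N=\mathcal N_\delta$ from Proposition 1. A *label* is a pair $(Q,\theta)\in\mathcal N_\delta\times\delta\mathbb Z$. To it we attach the convex set
$$\mathcal C(Q,\theta)=\{Q*\mu:\ \mu\text{ is carried by }\mathcal B(\theta,\delta)\}.$$
Two labels are *apart* if their sets are at TV distance at least $1/10$. The next lemma shows that a wrong law can imitate the true one at essentially one offset only.

**Lemma 2** *Let $\mathcal R_n(F)<c_1\epsilon_m^2$ and $\delta\ge\epsilon_m$. Suppose that, for $l=1,2$, the labels $(Q_F,\theta_l)$ and $(Q',\theta_l')$ are not apart and $|\theta_l'-\theta_l|\le1/4$. Then*
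$$|(\theta_1'-\theta_1)-(\theta_2'-\theta_2)|<10\delta.$$

**Proof.** Choose $\mu_l,\mu_l'$ on the corresponding balls with $\mathrm{TV}(Q_F*\mu_l,Q'*\mu_l')<1/10$. Both $Q_F*\mu_1*\mu_2'$ and $Q_F*\mu_2*\mu_1'$ are within $1/10$ of $Q'*\mu_1'*\mu_2'$. Therefore
$$\mathrm{TV}(P_F*\nu*\mu_1*\mu_2',\ P_F*\nu*\mu_2*\mu_1')\le\tfrac15+\tfrac2{50}<\tfrac12 .$$
The two added functions lie in $\mathcal B(\theta_1+\theta_2',3\delta)$ and $\mathcal B(\theta_2+\theta_1',3\delta)$. Apply Lemma 1. ∎

We now build the estimator from tests, in the manner of Le Cam (1973) and Birgé (2006).

*Step 1: blocks and a pilot.* Let $p=\lceil C_0\log n\rceil$ with $C_0$ large. Let $m\le N$ be a power of two with $W:=5b/\sqrt m\le1/20$. Use $K$ dyadic blocks, where $n/(4pm)<K\le n/(2pm)$, and put $\rho=K^{-\beta}$. Then $\epsilon_m\le\rho\le C\epsilon_m\sqrt{\log n}$.

With probability $1-O(n^{-3})$ every block holds at least $pm$ points. Condition on the block counts, and form $p$ groups of $m$ points in each block. Let $\tilde\theta_B$ be the median of the group means of $Z$. Since $E\eta^2\le2b^2$, the inequalities of Chebyshev and Hoeffding give, with probability $1-O(n^{-3})$,
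$$|\tilde\theta_B-\bar s_B|\le W(1+v_B)\quad\text{for all }B. \tag{6}$$
Put $\theta_B^\circ=\bar s_B$ if $v_B\le1$, and $\theta_B^\circ=\tilde\theta_B$ otherwise. Viewed as a step function, $\theta^\circ$ satisfies $\|\theta^\circ-s\|^2\le2\rho^2$, by (3) and (6).

*Step 2: tests.* Put $\Lambda=\log^9n$ and $\delta_0=3\rho\sqrt\Lambda$. Let $\delta$ range over the numbers $2^l\delta_0\le W$, $l\ge0$, and set
$$T_\delta=\Lambda K\rho^2/\delta^2 .$$
Since $m\le N$ and $\beta(2\chi+1)\le1$,
$$(n/m)^{1-2\beta}\ge m^{(1-2\beta)/(2\beta)}\ge m^{\chi-1/2}.$$
Together with $\delta\le W$ this gives
$$T_\delta\ge c\Lambda m^\chi/(p\delta)\ge1+\log|\mathcal N_\delta| . \tag{7}$$
This is where the threshold is used.

For each $\delta$, add an independent draw from $\nu$ to every group, with the block rescaled to $[0,1]$. If two labels are apart, the Hahn–Banach theorem in $L^1$ gives a $[0,1]$-valued statistic whose expectations over the two convex sets are separated by at least $1/10$. Average it over the $p$ groups of a block and compare with the midpoint of the gap. This declares one of the two labels the loser in that block.

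Write $[\theta]$ for a nearest point of $\delta\mathbb Z$. If $v_B\le\delta/2$, each group in $B$ has a law within $1/50$ of $\mathcal C(Q_F,[\bar s_B])$. By Hoeffding's inequality, this label then loses any given comparison with probability at most $n^{-10}$.

Call a vector $(\theta_B)$ *acceptable* if it meets two requirements.

- $|\theta_B-\tilde\theta_B|\le2W$ for all $B$.
- For each $\delta$ there is $Q\in\mathcal N_\delta$ such that, for every $Q'\in\mathcal N_\delta$, there are at most $T_\delta$ blocks in which $(Q,[\theta_B])$ loses to some $(Q',\theta')$ with $|\theta'-[\theta_B]|\le1/4$.

Let $\hat\theta$ be an acceptable vector, or $\tilde\theta$ if there is none.

*Step 3: $\theta^\circ$ is acceptable, with $Q=Q_F$.* By (3), at most $4K\rho^2/\delta^2\le T_\delta/2$ blocks have $v_B>\delta/2$. Fix $Q'$. There are at most $n$ competing values $\theta'$, so each of the other blocks is lost with probability at most $n^{-9}$, independently of the rest. More than $T_\delta/2$ of them are lost with probability at most $n^{-4T_\delta}$. By (7), the union over $Q'$ has probability at most $n^{-3}$.

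Consequently, with probability $1-O(n^{-2})$, (6) holds and $\theta^\circ$ is acceptable with $Q=Q_F$, for all $m$ and $\delta$ at once. We work on this event.

*Step 4: the error for a valid $m$.* Suppose that $\mathcal R_n(F)<c_1\epsilon_m^2$, and put $d_B=\hat\theta_B-\theta_B^\circ$, so that $|d_B|\le4W$. Fix $\delta$, and let $\hat Q$ be the law that makes $\hat\theta$ acceptable. Outside $2T_\delta$ blocks, neither of the labels $(Q_F,[\theta^\circ_B])$ and $(\hat Q,[\hat\theta_B])$ loses to the other, so they are not apart. By Lemma 2 there is a constant $a_\delta$ with
$$\frac1K\#\{B:|d_B-a_\delta|>11\delta\}\le\frac{2\Lambda\rho^2}{\delta^2}\le\frac29 .$$
Some block is unexceptional for both $\delta$ and $2\delta$, so $|a_\delta-a_{2\delta}|\le33\delta$. Hence $|a_\delta-a_{\delta_0}|\le33\delta$, and the displayed bound holds with $a_{\delta_0}$ and $44\delta$ in place of $a_\delta$ and $11\delta$. Also $|d_B-a_{\delta_0}|\le19W$. Summing over the $O(\log n)$ values of $\delta$ gives
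$$\frac1K\sum_B(d_B-a_{\delta_0})^2\le C\Lambda\rho^2\log n .$$
If $\delta_0>W$, the same bound holds with the constant $0$ and with no assumption on $F$. This case includes the largest $m$.

A median of means estimates $\bar s=EZ$ within $C\sqrt{\log n/n}$, with probability $1-O(n^{-2})$. Shift $\hat\theta$ to have this mean, and call the result $\hat s_m$. Then
$$\|\hat s_m-s\|\le b_m:=C(\log n)^{11/2}\epsilon_m. \tag{8}$$

*Step 5: the choice of $m$.* We follow Lepski (1991). Take the least $m$ for which the balls with centres $\hat s_{m'}$ and radii $b_{m'}$, $m'\ge m$, have a common point. Let $\hat s$ be the projection of such a point onto $\mathcal S$.

Let $m_F$ be the least $m$ with $\mathcal R_n(F)<c_1\epsilon_m^2$, or the largest $m$ if there is none. Then (8) holds for all $m\ge m_F$, so $\|\hat s-s\|\le2b_{m_F}$. The definition of $m_F$ and the first claim of Lemma 1 give $\epsilon_{m_F}^2\le C\mathcal R_n(F)$. The exceptional event adds $O(n^{-2})$ to the risk, and the theorem follows. ∎

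### Proof of Proposition 2

*Scales.* Let $\Gamma=n^\kappa$ and $\lambda=N^{-1/(1+\vartheta\beta)}$. Choose integer powers of two with
$$K\asymp\frac nN,\qquad \ell\asymp\frac r{\log n},\qquad u\asymp\Gamma^4n^{-\beta},\qquad h\asymp\frac{\Gamma^{10}\lambda}n,\qquad M\asymp\frac{h^{-\beta}}{\Gamma^3}.$$
Put $\alpha_0=\lambda^{\vartheta\beta}\Gamma^{-2}$ and $a=1/(2\log n)$. Exponents written $O(1)$ depend only on $\beta$. We take $\kappa$ so small that the finitely many factors $\Gamma^{O(1)}$ below are dominated by the fixed powers of $n$ with which they are compared. In particular $1/M\ll n^{-\beta}/\Gamma\ll u\ll\ell$.

Since $(n/\lambda)^\beta\asymp K^{\beta(2\chi+1)}$ and $\beta>\beta_q$, there is $c_2>0$ such that, for all small $\kappa$,
$$M\ge K^{1+c_2}. \tag{9}$$

*The laws.* Write $e(y)=\exp(2\pi iy)$. We define three even densities on the circle $\mathbb R/\mathbb Z$.

- **The lock** $f_1$. Let $\mathcal T=\{1/\ell,2/\ell,4/\ell,\dots,1/u\}$. Start from the density $1+(2|\mathcal T|)^{-1}\sum_{k\in\mathcal T}\cos2\pi ky$ and convolve with $N(0,u^2)$.
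- **The comb** $f_2$. Convolve the uniform law on $u\mathbb Z/\mathbb Z$ with $N(0,(M\Gamma)^{-2})$.
- **The pattern** $f_\omega=1+a\,\mathrm{Re}\,\Phi_\omega$. Here $\Phi_\omega(y)=M^{-1/2}\sum_{k\in\mathcal K}\omega_ke(ky)$, where $\mathcal K$ is the set of odd integers in $(2M,4M)$ and $\omega_k=\pm1$.

We allow only those $\omega$ with $\sup|\Phi_\omega|\le\log n$. By Hoeffding's inequality on a grid of mesh $M^{-2}$, these are at least half of all sign vectors. The lock and the comb are both $\ell$-periodic. With $L=\lceil(\log n)^{2/3}\rceil$, let $G_\omega$ have density
$$(1-\alpha_0)\,\varphi(z)\,\frac{f_1(z)+f_\omega(z)}2+\alpha_0\,\frac{\varphi(z-L)+\varphi(z+L)}2\,f_2(z),$$
and put $F_\omega=(1-a)F_0+aG_\omega$.

The law $G_\omega$ is regular and symmetric. Its exponential moment is at most $e^{1/6}Ee^{|\zeta|/3}+O(\alpha_0e^{L/3})<2$, where $\zeta\sim N(0,1)$. The first term of its density has $L^q$ norm at most 1. The second has $L^q$ norm at most $C\alpha_0(uM\Gamma)^\vartheta=o(1)$, because $uM\Gamma\asymp\Gamma^{2-10\beta}\lambda^{-\beta}$ and $\beta>1/5$. Hence $F_\omega\in\mathcal F_q$.

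#### Proof of (a)

Split the sample into thirds. Use $K_1\asymp K\Gamma$ dyadic blocks, and put $\rho=K_1^{-\beta}$ and $W=(K_1/n)^{1/2}\log n$. Then
$$\rho\asymp r\Gamma^{-\beta},\qquad W/\rho\asymp\Gamma^{\beta+1/2}\log n,\qquad W/\ell\asymp\Gamma^{1/2}\log^2n .$$
Medians of means from the first third give $\tilde\theta_B$ satisfying (6), with probability $1-O(n^{-3})$. Our estimate on $B$ will lie within $20W$ of $\tilde\theta_B$. If $v_B>W$, it is therefore within $22v_B$ of $\bar s_B$.

Now let $v_B\le W$. Within dyadic cells of length $l$, the root mean square oscillation of $s$, averaged over $B$, is at most $(W/\rho)l^\beta$. This is $O(u/\Gamma)$ for $l\asymp\Gamma/n$, and $O(1/(M\Gamma))$ for $l=h$.

*The lock gives $s$ modulo $\ell$.* Use the second third and dyadic cells of length $\asymp\Gamma/n$. With probability $1-O(n^{-3})$, in every cell and for every $k\in\mathcal T$, the sample mean of $e(kZ)$ is within $\Gamma^{-1/3}$ of its expectation. That expectation is $Ee(k\eta)$ times the cell average of $e(ks)$.

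We have $Ee(k\eta)=c_k+O(n^{-10})$ with $c_k\ge c/\log^2n$. Indeed, the lock contributes at least this much, the comb contributes a non-negative amount, the pattern contributes nothing, and $F_0$ is smooth.

Choose $\hat y$, if possible, so that $e(k\hat y)$ is within angle $\pi/4$ of the sample mean for every $k\in\mathcal T$. Suppose that the standard deviation of $s$ on the cell is at most $u\Gamma^{-1/2}$. This holds for all but a fraction $o(1)$ of the cells in $B$. Then the cell mean $s_*$ of $s$ is a possible choice, so
$$\mathrm{dist}\big(k(\hat y-s_*),\mathbb Z\big)\le1/4\quad\text{for all }k\in\mathcal T.$$
Doubling $k$ successively, as in Kitaev's (1995) phase estimation, gives $\mathrm{dist}(s_*,\hat y+\ell\mathbb Z)\le u/4$. We condition on the first two thirds from now on.

*Close pairs remove the ambiguity.* From the last third take a Poisson number of observations with mean $n/6$. This is possible except with exponentially small probability, and it makes disjoint cells independent. Let $I=[\tilde\theta_B-20W,\,x]$ with $x\le\tilde\theta_B+20W$.

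For a cell of length $h$ that holds exactly two points $(X_1,Z_1)$ and $(X_2,Z_2)$, define
$$T=\frac{1\{|Z_1-\tilde\theta_B|>L/2\}}{\alpha_1\alpha_2}\sum_y\Phi_\omega(Z_2-y),\qquad \alpha_1=a\alpha_0,\quad\alpha_2=\frac{a^2(1-\alpha_0)}4 .$$
The sum runs over those $y\in I\cap(Z_1+u\mathbb Z)$ that are within $u$ of $\hat y+\ell\mathbb Z$. There are $O(W/\ell)$ terms, so $|T|\le(\log n)^C\Gamma^{1/2}/\alpha_0$.

The lock and the comb have no odd frequencies. Hence
$$E\Phi_\omega(\eta+v)=\alpha_2D(v)+O(n^{-10}),\qquad D(v)=\frac1M\sum_{k\in\mathcal K}e(kv).$$
Here $D(v)=1+O(M|v|)$ and $|D(v)|\le\min\{1,\ C/(M\,\mathrm{dist}(v,\tfrac12\mathbb Z))\}$.

Let the cell be chosen uniformly in $B$, and write $s_l=s(X_l)$. If $\eta_1$ is not from the comb, then $T\ne0$ requires $|s_1-\bar s_B|>1/10$ or $|\eta_1|>L/4$. These events have probability $O(W^2)$. Since $\alpha_0\ge N^{-1/2}\Gamma^{-2}$, they contribute $o(1)$ to $ET$, and $P(T\neq0)\le2\alpha_0$.

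The error $\eta_1$ is from the comb with probability $\alpha_1$. The points $y$ are $u$-separated, so in every case
$$\sum_y|D(s_2-y)|\le1+C\log n/(Mu)\le2.$$
Given that $\eta_1$ is from the comb, the following all hold with probability $1-o(1)$:

- the indicator in $T$ equals 1, and $|s_1-\bar s_B|\le1/10$;
- $M|s_2-s_1|\le\Gamma^{-1/2}$, and $\mathrm{dist}(s_1,\hat y+\ell\mathbb Z)\le u/2$;
- the point $y_0$ of $Z_1+u\mathbb Z$ nearest to $s_1$ satisfies $|y_0-s_1|\le\log n/(M\Gamma)$.

Then $y_0$ occurs in the sum exactly when $y_0\in I$, and $D(s_2-y_0)=1+o(1)$. The other terms total $o(1)$. Thus, uniformly in $x$,
$$ET=P(y_0\in I\mid\text{comb})+o(1),\qquad E|T|^2\le(\log n)^C\Gamma/\alpha_0 .$$

The expected number of two-point cells in $B$ is $n_B\asymp n^2h/K_1\asymp\Gamma^7/\alpha_0$. Let $U(x)$ be the sum of $\mathrm{Re}\,T$ over these cells, divided by $n_B$. Then $EU(x)=\mathrm{Re}\,ET$ and $\mathrm{Var}\,U(x)\le(\log n)^C\Gamma^{-6}$. Chebyshev's inequality for $s_1$ gives
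$$EU(x)\le\tfrac19+o(1)\ \text{ if }x<\bar s_B-3v_B-\rho,\qquad EU(x)\ge\tfrac89-o(1)\ \text{ if }x\ge\bar s_B+3v_B+\rho .$$

Estimate $s$ on $B$ by the least $x$ in a grid of mesh $\rho$ with $U(x)\ge1/2$, or by $\tilde\theta_B$ if there is none. This is within $3v_B+2\rho$ of $\bar s_B$, except with probability at most
$$C(W/\rho)(\log n)^C\Gamma^{-6}\le(\rho/W)^2 .$$
The mean squared error on each block is therefore $O(v_B^2+\rho^2)$. By (3) the total risk is $O(\rho^2)$, which is (a).

#### Proof of (b)

Let $\omega$ be uniform on the allowed sign vectors, and independently let
$$s=\ell\,\iota+g_0+g_1 .$$
The three terms are independent and are defined as follows.

- $\iota$ takes independent fair values in $\{0,1\}$ on $K$ dyadic blocks.
- $g_0$ is $u_0=n^{-\beta}/\Gamma$ times a white field on *coarse* cells of length $\asymp1/n$.
- $g_1$ is $w=(\log n)/M$ times a white field on *fine* cells of length $h'\asymp h\Gamma^{4/\beta}$.

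For small $\kappa$ we have $nh'\to0$ and $w\le u_0$. By (3), $\|s\|_\beta\to0$ in probability, and $\|g_0+g_1\|=o_P(\ell)$. We show that the mutual information between $\iota$ and the data is $o(K)$. Revealing further variables can only increase it. Reveal the component from which each error was drawn: $F_0$, the lock, the pattern, or one of the two copies of the comb.

*Reduction to the circle.* Condition on the fractional parts of all responses that are not from $F_0$. Given $s$, a response with fractional part $y$ has integer part $k$ with probability $\varphi(y+k-s(X_t)-L_t)$, where $L_t\in\{0,\pm L\}$ is known. We have $(\log\varphi)''\ge-1$ and $\sum_k\varphi'(y+k)=0$. So the Kullback–Leibler divergence of this law from its version at $s=0$ is at most $s(X_t)^2/2$.

A response from $F_0$ likewise has divergence at most $C(F_0)s(X_t)^2$. This follows by convexity, because each component of $F_0$ has a log-density with second derivative bounded below. By the chain rule, all these data add information at most
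$$C(F_0)\,nE\|s\|^2=o(K).$$
It remains to treat the fractional parts of the lock, comb and pattern responses.

*Counting.* Classify the pattern points as follows.

- A point is *hidden* if its fine cell contains no other pattern or comb point.
- Two points are *twins* if they share a fine cell, and their coarse cell contains no comb point and no other non-hidden pattern point.
- All remaining points are *exposed*.

Let there be $n_1$ exposed points and $n_2$ pairs of twins. Then $En_2\le n^2h'$. An exposed point shares its fine cell with another point. In addition, its coarse cell contains a comb point, or three points in one fine cell, or two multiply occupied fine cells. Hence $En_1\le Cn^2h'(\alpha_0+nh')$.

Now $n\lambda^{1+\vartheta\beta}\asymp K$, $\lambda\le\lambda^\beta\le\lambda^{\vartheta\beta}$ and $Mu_0=\lambda^{-\beta}\Gamma^{-O(1)}$. By Markov's inequality, with probability $1-o(1)$,
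$$n_1\le K\Gamma^{O(1)},\qquad \frac{n_2}{Mu_0}\le K\Gamma^{O(1)}. \tag{10}$$
With probability $1-o(1)$, also no coarse cell holds more than $\log n$ points. The entropy of $\iota$ is $K\log2$, so the other configurations contribute $o(K)$. Fix a configuration with these properties.

*Removing the lock and the comb.* The covariance matrix of $g_0+g_1$ at the lock points has norm at most $2u_0^2\log n\le u^2$. We can therefore write the $N(0,u^2)$ parts of the lock errors as $(\tilde g_0+\tilde g_1)(X_t)$ plus an independent Gaussian vector, where $\tilde g_l$ is an independent copy of $g_l$.

Reveal $g_l+\tilde g_l$ for $l=0,1$. The unknown parts $g_l'=(g_l-\tilde g_l)/2$ are independent of what was revealed, and have the laws of $g_l/\sqrt2$. The lock is $\ell$-periodic, so its fractional parts are now independent of $(\iota,\omega,g_0',g_1')$.

Next reveal $g_1'$ outside the fine cells of hidden points, and $g_0'$ outside the coarse cells of twins. Both fields are then known at every comb point. By periodicity, the comb responses can be dropped as well.

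*The pattern.* The remaining information is at most the average divergence, given $\iota$ and the revealed variables, of the pattern fractional parts from the uniform law.

Given $\omega$, $g_0'$ and the non-hidden responses, the hidden ones are independent with densities $1+O(\sqrt M e^{-4\pi^2M^2w^2})=1+O(n^{-10})$. They add $o(1)$ to the divergence.

After known shifts, an exposed point has density $f_\omega$. A pair of twins has the law of two draws from $f_\omega$ with a common $N(0,u_0^2/2)$ shift. Let $\omega'$ be an independent copy of $\omega$, and put $\tau_k=\omega_k\omega_k'$. By Parseval's identity, the inner product of the densities under $\omega$ and $\omega'$ is
$$1+\frac{a^2}{2M}\sum_k\tau_k$$
for an exposed point, and
$$1+\frac{a^4}{8M^2}\,\tau^{\mathsf T}A\tau+O(n^{-10}),\qquad A_{kl}=e^{-2\pi^2u_0^2(k-l)^2},\quad k,l\in\mathcal K,$$
for twins. The matrix $A$ is positive semi-definite, with trace $M$ and norm at most $C/u_0$.

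Divergence is at most the logarithm of the second moment of the likelihood ratio. Use $1+x\le e^x$, and remove the restriction on $\omega,\omega'$ at the cost of a factor 4. The divergence is then at most
$$C+\log E\exp\Big(\frac{a^2n_1}{2M}\sum_k\tau_k+\frac{a^4n_2}{8M^2}\,\tau^{\mathsf T}A\tau\Big),$$
where the $\tau_k$ are now independent signs. Gaussian linearization gives
$$Ee^{x\tau^{\mathsf T}A\tau}\le\det(I-2xA)^{-1/2}\le e^{2x\,\mathrm{tr}A}\qquad\text{for }0\le x\|A\|\le\tfrac14.$$
This applies with $x=n_2/M^2$, by (9) and (10). The Cauchy–Schwarz inequality now bounds the divergence by
$$C+\frac{n_1^2}M+\frac{n_2}M\le C+K\Gamma^{O(1)}\Big(\frac KM+u_0\Big)=o(K).$$

*Conclusion.* The $K$ bits of $\iota$ are independent and their total information is $o(K)$. By Pinsker's inequality, any rule misclassifies an expected fraction $1/2-o(1)$ of them. Classify by comparing the block means of $\hat s$ with $\ell/2$. Each mistake contributes at least $\ell^2/(4K)$ to $\|\hat s-\ell\iota\|^2$. With probability $1-o(1)$ we have $s\in\mathcal S$ and $\|s-\ell\iota\|=o(\ell)$. Hence some $\omega$ and some $s\in\mathcal S$ have risk at least $c\ell^2$. This is (b). ∎

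### Proof of Theorem 2

Part (i) is Proposition 2 with $F_0=\varphi$ and $\kappa'=\beta\kappa$.

For (ii), we may assume that the estimators take values in $\mathcal S$. Start from $F^{(0)}=\varphi$. Given the regular law $F^{(j-1)}$, apply Proposition 2 with $F_0=F^{(j-1)}$ at a large sample size $n_j$. Let $F^{(j)}$ be a member of the family at which $\hat s_{n_j}$ satisfies the bound in (b). Let $n_j$ grow so fast that
$$\sum_{l>j}\frac1{\log n_l}\le n_j^{-3}\quad\text{for every }j.$$

The laws $F^{(j)}$ converge in TV to a law $F$. It is a countable mixture of members of $\mathcal F_q$, so it belongs to $\mathcal F_q$. Since $\mathrm{TV}(F,F^{(j)})\le n_j^{-3}$ and the loss is at most 4, replacing $F^{(j)}$ by $F$ changes every risk at sample size $n_j$ by at most $4n_j^{-2}$. Thus, up to constants, the bounds (a) and (b) hold for $F$ along the sequence $n_j$. ∎
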